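# The polarization threshold of user–user collaborative filtering in large populations

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative filtering can drive users to a common choice or split them into filter bubbles. Bellina, Castellano, Pineau, Iannelli and De Marzo modeled this with $N$ users, $M$ items, a similarity bias $\alpha$ and a popularity bias $\beta$. From local stability and simulations they placed the transition from consensus to polarization at $\alpha=1$, for $\beta>1$. We study the stochastic model itself, started from its cold start, and prove that in large populations the transition is at $\alpha=2$. Precisely, fix $\beta>1$, $\alpha\ne2$ and a sufficiently large $M$. As $N\to\infty$, the probability of consensus tends to one if $\alpha<2$. If $\alpha>2$, with probability tending to one most users split permanently into $M$ groups of nearly equal size. The order of the limits matters: for fixed $N$ and $M\to\infty$, polarization has threshold $\alpha=1$, and above it the probability of consensus is of order $M^{-(N-1)\min(1,\alpha/2)}$. We also prove almost sure disorder for $\beta<1$. On the critical line $\beta=1$ we show that, for every finite $\alpha$, all users converge to the same profile.

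## I. Introduction

A recommender learns from clicks that it has helped to produce. Whether this feedback makes users alike or divides them depends on the algorithm. Polarization has been proved in a model of mutual influence between users and creators [2], while simulations of collaborative filtering in a model of novelty discovery lead to consensus [3].

Bellina et al. [1] introduced a model of user–user collaborative filtering that displays both outcomes. Their main result is a phase diagram with disorder for $\beta<1$, consensus for $\beta>1>\alpha$, and polarization for $\alpha,\beta>1$. It is derived by dropping the noise and testing the stability of particular fixed points. Consensus is stable for $\alpha>1$ too, so they add an entropic argument that large systems do not reach it. They also observe numerically that at small fixed $M$ the transition stays above $1$ as $N$ grows, and they expect the shift to disappear for large $M$.

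The model is a system of interacting urns. Synchronization is known for linear reinforcement with mean-field or network interaction [4, 5], and nonlinear reinforcement can destroy it [6]. For two urns with power reinforcement, Qin [7] and Xia [8] established a phase transition. In those works the interaction weights are fixed in advance. Here they depend on the state and can vanish in the limit. We know of no earlier proof of the phase diagram of [1] for the stochastic process.

We find that local stability correctly tells when polarization is *possible*, but not when it is *typical*. For $1<\alpha<2$, $\beta>1$ and large fixed $M$, every polarized configuration has positive probability, yet the probability of consensus tends to one as $N\to\infty$. Thus, when users greatly outnumber items, a whole strip of the polarized phase of [1] belongs to the consensus phase. We prove that the new boundary $\alpha=2$ is sharp.

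Section II defines the model and Sec. III gives the intuition. The results are stated in Secs. IV and V and proved in the appendices.

## II. Definition of the model

There are $N\ge2$ users and $M\ge2$ items, and $\alpha,\beta\in[0,\infty)$. Each user clicks at the rings of an independent Poisson clock of rate one. Let $k_{ui}(t)$ count the clicks of user $u$ on item $i$, and let $n_u=\sum_i k_{ui}$. We use throughout the cold start of [1], so the ratings are
$$r_{ui}=r_0+k_{ui},\qquad r_0=\frac1{M-1},\qquad \rho:=Mr_0\le2 .$$
Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\ell^p$ norm, and $a(I)=\sum_{i\in I}a_i$. We use three normalizations of the ratings:
$$x_u=\frac{r_u}{n_u+\rho},\qquad z_u=\frac{r_u}{|r_u|},\qquad y_u=\varphi(x_u),\quad \varphi(x)_i=\frac{x_i^\beta}{\sum_jx_j^\beta}.$$
The similarity of two users is $s_{uv}=z_u\cdot z_v$. When its clock rings, $u$ draws an item from the distribution
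$$f_u=\sum_vP_{uv}\,y_v,\qquad P_{uv}=\frac{s_{uv}^\alpha}{\sum_ws_{uw}^\alpha}.\tag{1}$$
The resulting sequence of clicks has exactly the law defined in [1]. Since $s_{uv}\le s_{uu}=1$, we have $s_{uv}^\alpha/N\le P_{uv}\le s_{uv}^\alpha$.

*Disorder* means that every $x_u(t)$ tends to $x^\circ=(1/M,\dots,1/M)$. A *single-item limit* means that every $x_u(t)$ tends to a vertex of the simplex. It is *consensus* if all these vertices coincide and *polarization* otherwise. The probabilities of these two events are denoted by $P_C$ and $P_P$.

## III. Behavior for limit values of the system size

This section is heuristic and is not used in the proofs. Let $\alpha,\beta>1$ and let $M$ be large. Consider, at a time of order one, a user who has clicked only item $i$. Three groups contribute to (1).

- **Users who chose $i$.** There are about $1+N/M$ of them, each with weight of order one.
- **Users who chose another item.** Each has similarity of order $1/M$, so their total weight is of order $NM^{-\alpha}$.
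- **Users who have not yet clicked.** Their profile is flat, so each has similarity of order $M^{-1/2}$. Their total weight is of order $NM^{-\alpha/2}$, and they recommend uniformly.

For fixed $N$ the first group wins. For $N\gg M$ it beats the second group when $\alpha>1$, but it beats the third only when $\alpha>2$. For $\alpha<2$, flat profiles therefore flatten the other profiles. The difficulty is to show that this early effect decides the outcome at infinite time.

## IV. Phase diagram and associated transitions

### A. Systems of finite size

**Theorem 1.** *Fix $N,M\ge2$.*

*(a) If $\beta<1$, disorder occurs almost surely.*

*(b) If $\beta>1$ and $\alpha\le1$, then almost surely, if all the $x_u(t)$ converge, the limit is consensus. In particular $P_P=0$. If moreover $\alpha\le1/2$, then $P_C=1$.*

*(c) If $\alpha,\beta>1$, each of the $M^N$ single-item limits has positive probability.*

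Hence $P_P>0$ if and only if $\alpha>1$ and $\beta>1$. The proof is in Appendix B.

### B. The transition from consensus to polarization

Our main result identifies the typical outcome in a large population.

**Theorem 2.** *Let $\beta>1$.*

*(a) If $\alpha<2$, there is $M_0(\alpha)$ such that for every fixed $M\ge M_0$,*
$$\lim_{N\to\infty}P_C=1 .$$
*For $\alpha<1$ one can take $M_0=2$.*

*(b) If $\alpha>2$ and $0<\delta<1/2$, there is $M_0(\alpha,\beta,\delta)$ with the following property. For every fixed $M\ge M_0$, with probability tending to one as $N\to\infty$, every item $i$ has at least $(1-\delta)N/M$ users with*
$$\liminf_{t\to\infty}x_{ui}(t)\ge1-\delta .$$
*In particular $P_C\to0$.*

Both parts start from a mean-field user whose law is symmetric in the items (Appendix C). For $\alpha<2$ this user converges to $x^\circ$, although $x^\circ$ is unstable in the finite system. The population then stays near $x^\circ$ long enough for every user to synchronize with the others. When the symmetry between items finally breaks, it does so in the same way for everybody (Appendix D).

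For $\alpha>2$ most users lock onto their first item. A small fraction click several items, and we show that these users cannot set off a cascade of mergers (Appendix E).

### C. The limit of many items

**Theorem 3.** *Fix $N\ge2$ and $\alpha,\beta>1$. With probability tending to one as $M\to\infty$, each user only ever clicks one item, and these $N$ items are distinct. Moreover, there are constants $c,C>0$, depending on $N,\alpha,\beta$, such that for large $M$*
$$c\,M^{-(N-1)\min(1,\alpha/2)}\le P_C\le C\,M^{-(N-1)\min(1,\alpha/2)} .$$

The proof is in Appendix F. For $1<\alpha<2$ and $\beta>1$, Theorems 2 and 3 give
$$\lim_{M\to\infty}\lim_{N\to\infty}P_C=1,\qquad \lim_{N\to\infty}\lim_{M\to\infty}P_C=0 .$$

In [1] the formula $P_C=M^{1-N}$ is derived for $\alpha=\infty$, and its exponent is observed numerically at $\alpha=2$. Theorem 3 shows that this exponent is correct for $\alpha\ge2$ and fails for $1<\alpha<2$.

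## V. Critical recommendations

The line $\beta=1$ is proposed in [1] as a regime of personalized and diverse recommendations. The main analytic support is the case $\alpha=\infty$, where users are independent Pólya urns. At finite $\alpha$, diversity survives in the long run but personalization does not.

**Theorem 4.** *Let $\beta=1$, $\alpha<\infty$ and $N,M\ge2$. Almost surely all the $x_u(t)$ converge to the same random vector, and all its entries are positive.*

The proof is at the end of Appendix B. This is the synchronization phenomenon of [4, 5], here with state-dependent weights. It implies that the near independence seen in the simulations of [1] at large finite $\alpha$ is transient.

## VI. Conclusions

For $\beta>1$ the model has two thresholds. Polarization becomes possible at $\alpha=1$. When $N\to\infty$ at large fixed $M$, consensus nevertheless remains typical up to $\alpha=2$.

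Several questions remain open. We do not treat $\alpha=2$ in Theorem 2, or joint limits such as $N\propto M$. Our proof needs $N$ extremely large compared with $M$. We also do not prove almost sure convergence of a finite system when $\beta>1$ and $\alpha>1/2$. This is why the first assertion of Theorem 1(b) is conditional, and why Theorem 2(b) describes permanent groups rather than exact limits.

## Appendix A: Averaging and synchronization

The letters $c,C$ denote positive constants that may change from line to line. In almost sure asymptotic estimates they may be random. We use two standard facts.

- A counting process with continuous compensator $A(t)$ is a unit Poisson process evaluated at $A(t)$ [9]. Hence it equals $A+O(1+A^{2/3})$ almost surely. If $A\le H$ for a deterministic $H$, it is dominated by a Poisson variable of mean $H$.
- A locally square integrable martingale with predictable quadratic variation $V$ is almost surely $O(1+V^{1/2+\varepsilon})$ for every $\varepsilon>0$ [10]. In particular, an increasing jump process with bounded jumps is asymptotic to its compensator whenever the latter diverges.

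We also use, for any norm,
$$\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|\le\frac{2\|a-b\|}{\|b\|}.\tag{A1}$$

Set $\bar f_u(t)=t^{-1}\int_0^tf_u$ and $\xi_u=x_u-\bar f_u$. The first lemma holds for any adapted click distributions.

**Lemma A1.** *For $\eta>0$, $\ \mathbb P(\sup_{t\ge T}\|\xi_u(t)\|_1>\eta)\le Ce^{-cT}$, with $c,C$ depending only on $\eta$ and $M$. In particular $\xi_u\to0$ almost surely.*

*Proof.* The compensator of $k_{ui}$ is $t\bar f_{ui}\le t$. By Poisson tail bounds, outside an event of probability $Ce^{-cT}$ we have $|k_{ui}-t\bar f_{ui}|\le\eta t/(4M)$ for all $i$ and all $t\ge T$. Then (A1) gives $\|\xi_u\|_1\le\eta/2+4/t$. ∎

Let $\operatorname{diam}x=\max_{u,v}\|x_u-x_v\|_1$, and similarly for $f$ and $\bar f$. The users *synchronize* if $\operatorname{diam}x(t)\to0$. By Lemma A1,
$$\limsup\operatorname{diam}x\le\limsup\operatorname{diam}f.\tag{A2}$$

**Lemma A2.** *There is $d_0=d_0(\alpha,M)>0$ such that the users almost surely synchronize on the event that $\operatorname{diam}\bar f(T)\le d_0/2$ and $\|\xi_u(t)\|_1\le d_0/4$ for all $u$ and all $t\ge T$.*

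*Proof.* Let $d=\operatorname{diam}x$. By (A1), $1-s_{uv}=|z_u-z_v|^2/2\le2Md^2$. Thus $P_{uv}\ge(1-Ad^2/2)/N$ with $A=4M\max(\alpha,1)$, and so $\operatorname{diam}f\le Ad^2$.

Take $d_0=1/(4A)$. As long as $\operatorname{diam}\bar f\le3d_0/4$, we have $d\le5d_0/4$ and hence $\operatorname{diam}f<d_0/2$. Since $\bar f$ is a continuous running average of $f$, its diameter stays at most $d_0/2$ after $T$. So $L=\limsup d\le d_0$. By (A2), $L\le AL^2\le L/4$, and $L=0$. ∎

The next lemma includes a non-convergence statement of the type proved by Pemantle [11]. We argue directly, because $\varphi$ need not be twice differentiable on the boundary.

**Lemma A3.** *If $\beta>1$, synchronization almost surely implies consensus.*

*Proof.* Under synchronization, $p=\bar f_1$ satisfies $tp'=\varphi(p)-p+o(1)$. Thus $\tau\mapsto p(e^\tau)$ is an asymptotic pseudotrajectory of the Lipschitz field $\varphi(p)-p$ on the simplex. By Chebyshev's association inequality, $p\cdot\varphi(p)\ge|p|^2$, with equality only if $p$ is uniform on its support. These finitely many points are the equilibria, and $-|p|^2$ is a strict Lyapunov function.

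A precompact asymptotic pseudotrajectory of a semiflow with a strict Lyapunov function and finitely many equilibria converges to an equilibrium [12, Cor. 6.6]. So all the $x_u$ converge to the uniform vector on some set $S$.

Fix $i\ne j$. We show that the event $\{i,j\}\subseteq S$ is null. Put $\Delta_u=r_{ui}-r_{uj}$ and $U=\Delta/\sqrt t\in\mathbb R^N$. Let $\Pi$ be the orthogonal projection onto constant vectors. On our event, $P_{uv}\to1/N$ and $y_{vi}-y_{vj}=(\beta+o(1))\Delta_v/t$. Hence $\Delta$ has drift $(\beta\Pi\Delta+o(|\Delta|))/t$.

The quadratic form $Q(U)=|\Pi U|^2-|U-\Pi U|^2/N$ equals $N^{-2}$ at each coordinate vector. The drift of $Q(U(t))$ is therefore
$$\frac1t\Big[(2\beta-1)|\Pi U|^2+\frac{|U-\Pi U|^2}N+o(|U|^2)+\frac1{N^2}\sum_u(f_{ui}+f_{uj})\Big].$$
Eventually this is at least $[\beta|\Pi U|^2+c(1+|U|^2)]/t$.

The jumps of $Q(U)$ are at most $C(1+|\Delta|)/t$. So its martingale part has predictable quadratic variation at most $CH(t)$, where $H(t)=\int_1^t(1+|U|^2)\,ds/s\to\infty$. That martingale is thus $o(H)$. For large $t$ we get
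$$|\Pi U(t)|^2\ge Q(U(t))\ge G(t):=1+\beta\int_1^t|\Pi U|^2\,\frac{ds}s .$$
Then $tG'\ge\beta G$, so $|U|^2\ge ct^\beta$. This contradicts $|U|^2=O(t)$. ∎

## Appendix B: Systems of finite size

### 1. Disorder

**Lemma B1.** *Consider finitely many users with rate-one clocks and adapted click distributions. Suppose that, for some $\theta\in[0,1)$ and at all times,*
$$f_{ui}\ge c\,x_{ui}^\theta,\qquad \max_{u,i,j}\frac{f_{ui}}{f_{uj}}\le\Big(\max_{u,i,j}\frac{x_{ui}}{x_{uj}}\Big)^\theta .$$
*Then every $x_u$ tends to $x^\circ$ almost surely.*

*Proof.* The process $\sum_{0\le m<k_{ui}(t)}(r_0+m)^{-\theta}$ has bounded jumps and is at most $Cr_{ui}^{1-\theta}$. Its compensator is at least $c\int_0^t(n_u+\rho)^{-\theta}ds$, which is of order $t^{1-\theta}$. Hence $\liminf x_{ui}>0$, and $R=\limsup\max x_{ui}/x_{uj}$ is finite. Lemma A1 and the second hypothesis give $R\le R^\theta$, so $R=1$. ∎

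Theorem 1(a) follows with $\theta=\beta$, since $f_{ui}\ge y_{ui}/N\ge x_{ui}^\beta/(NM)$ and $f_u$ is an average of the $y_v$.

### 2. Proof of Theorem 1(b)

Suppose nonzero nonnegative vectors satisfy $a\ge qb$ and $b\ge qa$, with $0<q\le1$. Expanding $(a-qb)\cdot(b-qa)\ge0$ gives the classical reverse Cauchy–Schwarz inequality
$$\frac{a\cdot b}{|a||b|}\ge\frac{2q}{1+q^2}.\tag{B1}$$
The right side exceeds $q$ unless $q=1$.

*Possible limits.* Let $0<\alpha\le1$ and suppose $x(t)\to x^*$. By Lemma A1, $x_u^*=f_u(x^*)$. Users with positive limiting similarity therefore have the same support. So the users fall into classes with pairwise disjoint supports.

Let $\sigma>0$ be the least limiting similarity within a class. For $u$ in the class, $x^*_u$ is proportional to a vector lying between $\sigma^\alpha Y$ and $Y$, where $Y$ is the sum of the $y_v^*$ over the class. Apply (B1) with $q=\sigma^\alpha\ge\sigma$ to get $\sigma=1$. The class thus has a single profile. It is fixed by $\varphi$, hence uniform on its support.

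Suppose there are two classes $A,B$ with supports $I,J$. Put $b=\sqrt{|I|/|J|}$ and
$$L(t)=\frac b{|A|}\sum_{u\in A}r_u(J)+\frac1{b|B|}\sum_{v\in B}r_v(I).$$
For $u\in A$ and $v\in B$,
$$s_{uv}^\alpha\ge s_{uv}\ge(1-o(1))\big(b\,x_u(J)+x_v(I)/b\big).$$
The denominators in (1) tend to $|A|$ on $A$ and to $|B|$ on $B$. With $\kappa=b|B|/|A|$, the drift of $L$ is therefore at least
$$(1-o(1))(\kappa+\kappa^{-1})L/t\ge(2-o(1))L/t .$$
As $L\ge L(0)>0$, the compensator of $L$ diverges and is asymptotic to $L$. Hence $L\ge t^{2-o(1)}$, contradicting $L=O(t)$. There is thus only one class, and Lemma A3 gives consensus.

*Convergence for $0\le\alpha\le1/2$.* Fix $u\ne v$. The increasing process $G=r_u\cdot r_v$ satisfies $G\ge r_0n_v$ and has jumps $O(t)$. Since $y_v\cdot x_v\ge1/M$, its compensator $\Gamma$ satisfies, for large $t$,
$$\Gamma'\ge f_u\cdot r_v\ge c\,t\,s_{uv}^\alpha\ge c\,t\,(G/t^2)^\alpha .$$
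This first gives $\Gamma\ge ct^{3/2}$. The predictable quadratic variation of $G-\Gamma$ is then $O(t\Gamma)=O(\Gamma^{5/3})$, so $G\sim\Gamma$. Now $\Gamma'\ge ct^{1-2\alpha}\Gamma^\alpha$ yields $G\ge ct^2$. Thus $\sigma=\liminf\min_{u,v}s_{uv}>0$.

For $0<q<\sigma^{2\alpha}$, eventually $\sqrt q\le NP_{uv}\le1/\sqrt q$, so $f_u\ge qf_w$ for all $u,w$. By Lemma A1, every limit point of $x$ has $x_u\ge\sigma^{2\alpha}x_w$. Since $\sigma^{2\alpha}\ge\sigma$, (B1) forces $\sigma=1$. The users synchronize, and Lemma A3 applies. ∎

### 3. Proof of Theorem 1(c)

Assign an item $i_u$ to each user and condition on the clocks. Suppose all clicks so far have respected the assignment, and $m=\min_vn_v\ge1$. Then $1-y_{vi_v}\le Cm^{-\beta}$, and $s_{uv}\le C/m$ when $i_u\ne i_v$. The next click violates the assignment with probability at most $Cm^{-\min(\alpha,\beta)}$.

These bounds are almost surely summable over the clicks, because $m\sim t$. Each click respects the assignment with positive probability, so the infinite product of these probabilities is positive. ∎

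### 4. Proof of Theorem 4

Now $y_v=x_v$. Since $f_{ui}\ge x_{ui}/N\ge c/t$ for large $t$, the compensator $A=t\bar f_{ui}$ diverges. Hence $x_{ui}=\bar f_{ui}(1+O(A^{-1/3}))$. Eventually $tA'\ge A/(2N)$, so $A\ge ct^{1/(2N)}$ and
$$x_{ui}=\bar f_{ui}\,(1+O(t^{-\gamma})),\qquad\gamma=1/(6N).$$

Let $a_i=\min_u\bar f_{ui}$. We have $t\bar f_{ui}'=f_{ui}-\bar f_{ui}$ and $f_{ui}\ge\min_vx_{vi}$. Therefore $(\log a_i)'\ge-Ct^{-1-\gamma}$ almost everywhere. As $a_i\le1$, it converges to a positive limit.

All similarities are thus bounded below, and eventually $P_{uv}\ge p$ for some $p>0$. This gives $\operatorname{diam}f\le(1-Np)\operatorname{diam}x$. By (A2) the users synchronize, and $x_{ui}\to\lim a_i>0$. ∎

## Appendix C: The mean-field user

Here constants depend on $M,\alpha,\beta$ but not on $N$. Let $\mu$ be the law of a rating vector $r'$ with normalizations $z',y'$. Define
$$w_i(r,\mu)=\int(r\cdot z')^\alpha y_i'\,d\mu,\qquad Z=\sum_iw_i,\qquad F=\frac wZ .$$
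Rescaling $r$ does not change $F$. Equation (1) reads $f_u=F(r_u,\mu^N_t)$, where $\mu_t^N$ is the empirical law of the ratings.

Call $\mu$ *symmetric* if it is invariant under permutations of the items. Any $z$ has an entry $z_i\ge M^{-1/2}$, and symmetry gives $\mu(z_i'\ge M^{-1/2})\ge1/M$. So $Z(z,\mu)\ge M^{-1-\alpha}$. By (A1), for symmetric $\mu$ and any $\nu$,
$$\|F(r,\nu)-F(r,\mu)\|_1\le2M^{1+\alpha}\|w(z,\nu)-w(z,\mu)\|_1 .\tag{C1}$$
The integrands on the right are bounded by one.

The *mean-field user* starts cold, has a rate-one clock, and clicks according to $F(r(t),\mu_t)$, where $\mu_t$ is its own law. To construct it, take any flow of symmetric laws and map it to the flow of laws of the user it drives, which is again symmetric. By (C1) and coupling, the total variation distance between two outputs at time $t$ is at most $C$ times the integrated distance between the inputs. Picard iteration then gives a fixed point.

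The following is the standard propagation of chaos coupling [13].

**Lemma C1.** *The system can be coupled, with the same clocks, to $N$ independent mean-field users $\tilde r_u$ so that*
$$m(t):=\mathbb P\big(r_u(s)\ne\tilde r_u(s)\text{ for some }s\le t\big)\le e^{Ct}/\sqrt N .$$

*Proof.* At each ring, couple the two click distributions maximally. The $\tilde r_u$ have autonomous rates and no common jumps, so they are independent. Their empirical law is within expected total variation distance $m(t)$ of $\mu^N_t$. Conditionally on $\tilde r_u$, a variance bound shows that replacing this empirical law by $\mu_t$ changes $w(\tilde z_u,\cdot)$ by $O(N^{-1/2})$ in mean. By (C1), $m(t)\le C\int_0^t(m+N^{-1/2})\,ds$. Gronwall's lemma concludes. ∎

## Appendix D: Consensus for $\alpha<2$

### 1. Comparing two items

Let $\mu$ be symmetric, let $r_i\ge r_j$, and let $\tau$ exchange coordinates $i$ and $j$. Then $w_j(r)=w_i(\tau r)$, and
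$$w_i-w_j=\frac12\int\big[(r\cdot z')^\alpha-(\tau r\cdot z')^\alpha\big](y'_i-y'_j)\,d\mu .$$
The integrand is nonnegative, because $r\cdot z'-\tau r\cdot z'=(r_i-r_j)(z_i'-z_j')$. Also $r\le(r_i/r_j)\,\tau r$ coordinatewise. Hence
$$w_j\le w_i\le(r_i/r_j)^\alpha w_j.\tag{D1}$$

Now let $1\le\alpha\le2$. Use $r\cdot z'\le\tau r\cdot z'+(r_i-r_j)$, $\ r\cdot z'\le\|r\|_1$ and $\int y_i'\,d\mu=1/M$. By convexity of $a\mapsto a^\alpha$,
$$w_i\le2w_j+\frac{2(r_i-r_j)^\alpha}M,\qquad w_i-w_j\le\frac{\alpha\|r\|_1^{\alpha-1}(r_i-r_j)}M.\tag{D2}$$

Put $W=\int\|z'\|_\alpha^\alpha\,d\mu$. For every $\alpha\ge1$, superadditivity and Jensen's inequality give, respectively,
$$Z\ge\frac{W\|r\|_\alpha^\alpha}M,\qquad Z\ge\Big(\frac{\|r\|_1}M\int\|z'\|_1\,d\mu\Big)^\alpha.\tag{D3}$$

If $j$ minimizes $r_j$, then $w_j\le Z/M$ by (D1). The first bounds in (D2) and (D3) then give, for $1\le\alpha\le2$,
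$$F_i\le\frac2M+\frac{2k_i^\alpha}{W\|r\|_\alpha^\alpha}.\tag{D4}$$

### 2. The mean-field user becomes flat

**Proposition D1.** *If $\alpha<2$ and $M\ge M_0(\alpha)$, the mean-field user satisfies $\mathbb E\|x(t)-x^\circ\|_1\to0$. For $\alpha<1$ one can take $M_0=2$.*

*Proof.* Suppose first that $\alpha<1$. By (D1) the top item has $F_i\ge1/M$, and so $F_j\ge x_j^\alpha/M$ for all $j$. Lemma B1 applies with $\theta=\alpha$.

Now let $1\le\alpha<2$ and $\delta=(2-\alpha)/8$. In this proof constants depend only on $\alpha$. We choose $t_0\ge1$ large, and then $M$ large.

*Step 1: few repetitions before time $M$.* Let $\mathcal A$ be the event that $s/2\le n(s)\le2s$ for all $s\ge t_0$. Let $\mathcal G_t$ be the event that $\mathcal A$ holds, no item is repeated by time $t_0$, and $\max_ik_i(s)\le s^\delta$ on $[t_0,t]$. We claim that $\mathbb P(\mathcal G_t)\ge3/4$ for $t_0\le t\le M$.

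Before $t_0$, the event $n=0$ gives $W\ge e^{-t_0}M^{4\delta}$. By (D4), repetitions occur at rate at most $2n/M+2/W$. So the probability of a repetition by $t_0$ tends to zero as $M\to\infty$, and the claim holds at $t_0$.

Suppose $\mathbb P(\mathcal G_s)\ge1/2$ on $[t_0,t]$. On $\mathcal G_s$ we have $|r|^2\ge s/2$ and $\|r\|_\infty\le2s^\delta$. Since $\|z\|_\alpha^\alpha\ge\|z\|_\infty^{\alpha-2}$, it follows that
$$W(s)\ge c\,s^{(2-\alpha)(1/2-\delta)} .$$
Stop the user at the first time after $t_0$ at which $n(s)<s/2$ or $\max_ik_i(s)>s^\delta$. Until then, (D4) and $\|r\|_\alpha^\alpha\ge n$ give
$$F_i\le\frac2M+Cs^{-1-2\delta}.$$
For large $t_0$, the integral of this bound over $[t_0,M]$ is at most $3$.

Suppose the $\ell$-th click introduces a new item. The number of its repetitions in $[t_0,t]$, up to and including the stopping time, is dominated by a Poisson variable $Y$ of mean $3$. On $\mathcal A$, this item can violate the bound $s^\delta$ only at a time $s\ge\max(t_0,\ell/2)$. Therefore, as $M\to\infty$,
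$$\mathbb P(\mathcal G_t^c)\le\mathbb P(\mathcal A^c)+\sum_{\ell\ge1}\mathbb P\big(1+Y>\max(t_0,\ell/2)^\delta\big)+o(1).$$
This is at most $1/4$ for our choice of $t_0$ and $M$. The event $\mathcal G_t$ can be left only at a click, so its probability is continuous in $t$. The claim follows.

*Step 2: contraction after time $M$.* Let $\mathcal B$ be the event that $n(M)\ge M/2$ and $|x(M)|^2\le4M^{\delta-1}$. It contains $\mathcal G_M$, because $|x|^2\le\|x\|_\infty$. Let $\mathcal H_t$ be the event that $|x(s)|^2\le M^{2\delta-1}$ on $[M,t]$. Then $\mathbb P(\mathcal H_M)\ge3/4$.

Suppose $\mathbb P(\mathcal H_s)\ge1/2$ on $[M,t]$. Then $\mathbb E\|z\|_1=\mathbb E|x|^{-1}\ge M^{1/2-\delta}/2$. The second bounds in (D2) and (D3) give, for *every* profile $x$ and all $x_i\ge x_j$,
$$F_i-F_j\le8M^{-2\delta}(x_i-x_j)\le\tfrac12(x_i-x_j).$$
Multiply by $x_i-x_j$ and sum over pairs. This gives $(x-x^\circ)\cdot(F-x^\circ)\le V/2$, where $V=|x-x^\circ|^2=|x|^2-1/M$.

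A click on $i$ replaces $x$ by $(1-\gamma)x+\gamma e_i$, with $\gamma=1/(n+1+\rho)$. The new value $V^+$ thus satisfies
$$\mathbb E[V^+\mid\text{past}]\le(1-\gamma)^2V+\gamma(1-\gamma)V+\gamma^2=(1-\gamma)V+\gamma^2.\tag{D5}$$
On $\mathcal B$, the process $V+1/n$ is therefore a nonnegative supermartingale on $[M,t]$, starting at no more than $6M^{\delta-1}$. The maximal inequality gives $\mathbb P(\mathcal H_t)\ge3/4-O(M^{-\delta})\ge2/3$. By continuity this holds for all $t\ge M$.

So (D5) holds at every click after time $M$, whatever the state. Conditionally on the clock, the mean of $(n+\rho)V$ grows by at most $1/(n+1+\rho)$ per click. The conditional mean of $V$ thus tends to zero, and bounded convergence finishes the proof. ∎

### 3. Proof of Theorem 2(a)

Fix $M\ge M_0$. Constants now depend on $M,\alpha,\beta$ but not on $N$. Let $\vartheta=N^{-1}\sum_v\|x_v-x^\circ\|_1$. For every user, whatever its own profile,
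$$\|f_u-x^\circ\|_1\le C\vartheta.\tag{D6}$$
This is trivial if $\vartheta>1/(4M)$. Otherwise at least half of the users $v$ have all entries at least $1/(2M)$, and for them $s_{uv}\ge x_u\cdot x_v\ge1/(2M)$. So $P_{uv}\le C/N$ for all $v$, and (D6) follows because $\varphi$ is Lipschitz and fixes $x^\circ$.

Put $I(t)=\int_0^t\mathbb E\vartheta$. Let $T=a\log N$, with $a>0$ so small that the error in Lemma C1 at time $T$ tends to zero. By Proposition D1, $I(T)=o(T)$.

By (D6) and Lemma A1, $I'(t)\le CI(t)/t+o(1)$ uniformly in $t\ge T$. Gronwall's lemma gives $I(LT)=o(T)$ for every fixed $L\ge1$. Using (D6) again,
$$\max_u\|\bar f_u(LT)-x^\circ\|_1\to0\quad\text{in probability}.$$

Choose $L$ so large that $Ne^{-cLT}\to0$, where $c$ comes from Lemma A1 with $\eta=d_0/4$. By a union bound, the event of Lemma A2 at time $LT$ has probability tending to one. Lemmas A2 and A3 give $P_C\to1$. ∎

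## Appendix E: Polarization for $\alpha>2$

Here $c,C$ depend only on $\alpha>2$ and $\beta>1$. Set
$$\gamma=\min(\beta-1,\ \alpha/2-1,\ 1),\qquad K=\lceil4/\gamma\rceil,\qquad T=(\log M)^2 .$$

### 1. Formation of the groups

**Proposition E1.** *Let $S$ be the set of items clicked by the mean-field user by time $T$. As $M\to\infty$, for every item $i$,*
$$\mathbb P(S=\{i\})=\frac{1+o(1)}M,\qquad\mathbb P(i\in S,\ 2\le|S|\le K)=o(1/M),$$
$$\mathbb P(S=\emptyset\text{ or }|S|>K)=o(1/M).$$

*Proof.* Write $S(t)$ for the set at time $t$, and put $\varepsilon=M^{-\gamma}$. Let $q(t)$ be the fraction of the user's clicks that are not on its first item, with $q=0$ if $n=0$. Let $\bar q=\mathbb Eq$.

We work at times $t\le T$ for which $\mathbb P(|S(t)|\ge2)\le1/4$. At such times $\mathbb P(|S(t)|=1)\ge c\min(t,1)$. A user with one item has $\|z\|_\infty^2\ge1/2$, so $W\ge c\min(t,1)$.

We claim that
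$$\Lambda:=\mathbb E\sum_iz_i^\alpha(1-y_i)\le C(\varepsilon+\bar q).$$
If $n=0$, the sum is at most $M^{1-\alpha/2}$. If $q>1/2$, it is at most $1\le2q$. Otherwise, with $i$ the first item, it is at most $1-y_i+\sum_{j\ne i}z_j^2$. The claim then follows from $\sum_{j\ne i}(r_j/r_i)^b\le C(q^b+M^{1-b})$ for $b=\beta$ and $b=2$.

Let $n\ge1$. Let $I$ be a set of at most $K$ items that carries all but a fraction $q_I\le1/2$ of the user's clicks. Then $\|r\|_\infty\ge n/(2K)$ and $|r|\le3n$, so (D3) gives $Z(z,\mu_t)\ge cW/M$. Also
$$z\cdot z'\le\sum_{i\in I}z'_i+C\sum_{j\notin I}\frac{k_j}n z'_j+CM^{-1/2}.$$
Use $y'(I^c)\le1-y'_i$ on the first sum and Jensen's inequality on the second. By symmetry,
$$\int(z\cdot z')^\alpha y'(I^c)\,d\mu_t\le\frac CM\big(\Lambda+q_I^\alpha W+M^{1-\alpha/2}\big).$$
Therefore
$$F(I^c)\le h(t)+Cq_I,\qquad h(t):=\min\Big\{1,\ \frac{C(\varepsilon+\bar q(t))}{\min(t,1)}\Big\}.\tag{E1}$$
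With $C\ge2$ this holds for $q_I>1/2$ as well.

Let $H(t)=\int_0^th$. Taking $I=S(t)$ shows that new items arrive at rate at most $h$ while $1\le|S(t)|\le K$. Hence
$$\mathbb P(|S(t)|\ge2)\le H(t),\qquad\mathbb P(|S(t)|>K)\le H(t)^K.\tag{E2}$$
Given $n(t)=\ell$, the click times are uniform on $[0,t]$, so the conditional probability of $|S(t)|\ge2$ is at most $\ell H(t)/t$. It follows that
$$\mathbb P\big(|S(t)|\ge2,\ n(t)<t/2\big)\le e^{-t/8}H(t).$$

Now take for $I$ the first item. Only a click outside $I$ increases $q$, and by at most $1/(n+1)$. Also $\mathbb E[\mathbf 1_{n\ge1}/(n+1)]\le\min(t,1/t)$. Splitting the term in $q$ according to whether $n\ge t/2$, we get
$$\bar q'\le\mathbb E\Big[\mathbf 1_{n\ge1}\frac{h+Cq}{n+1}\Big]\le\frac{C(\varepsilon+\bar q)}{1+t}+Ce^{-t/8}H(t).\tag{E3}$$

On $[0,1]$ the first inequality gives $\bar q'\le C(\varepsilon+\bar q)$. So $\bar q\le C\varepsilon$ there, and $H(1)\le C\varepsilon\log M$. Put $Q(t)=\varepsilon\log M+\max_{s\le t}\bar q(s)$. Then $H(t)\le C(1+t)Q(t)$, and (E3) gives $\bar q'\le CQ/(1+t)$. By Gronwall's lemma, $Q(t)\le(1+t)^C\varepsilon\log M$. For large $M$ we conclude that
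$$H(t)\le\varepsilon(\log M)^C\le M^{-\gamma/2}.$$

By (E2) and continuity, the restriction $\mathbb P(|S(t)|\ge2)\le1/4$ holds up to $T$. Thus $\mathbb P(|S|\ge2)\le M^{-\gamma/2}$ and $\mathbb P(|S|>K)\le M^{-2}$, while $\mathbb P(S=\emptyset)=e^{-T}$. Symmetry between the items gives the statement. ∎

### 2. The groups persist: proof of Theorem 2(b)

We will choose $B\ge1$ depending only on $\alpha,\beta$, then a small $\eta\le\delta/5$ with $B\eta^{\min(\alpha,\beta)-1}\le1$, and then $M$ large. The constants $c,C$ do not depend on these choices. Put $g=N/M$.

Let $S_u$ be the set of items clicked by $u$ by time $T$. Attach an independent uniform mark $\omega\in[0,1]$ to every later ring. Realize the clicks so that $u$ clicks outside $S_u$ exactly when $\omega<f_u(S_u^c)$.

Call $u$ *regular* if $1\le|S_u|\le K$ and, for all $t\ge T$,

- $t/2\le n_u(t)\le2t$, and
- at most $2\eta t$ of its rings in $(T,t]$ have $\omega<\eta$.

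The two listed conditions are independent across users. They fail with probability exponentially small in $T$, hence $o(1/M)$. For fixed large $M$, the following therefore hold with probability tending to one as $N\to\infty$.

1. At most $\eta^2g$ users are irregular.
2. Each item $i$ has between $(1-\eta^2)g$ and $2g$ regular users with $S_u=\{i\}$, and at most $\eta^2g$ other regular users with $i\in S_u$.
3. For all $i$ and $t\ge T$, item $i$ receives at most $g+2\int_T^t\sum_uf_{ui}\,ds$ clicks in $(T,t]$.

Properties 1 and 2 follow from Proposition E1, Lemma C1 and the law of large numbers. For property 3, let $Y$ count these clicks and let $A$ be its compensator. Then $e^{Y-2A}$ is a supermartingale, so the property fails with probability at most $Me^{-g}$.

The rest of the argument is deterministic on this event. We show that, for all $t\ge T$,
$$f_u(S_u^c)\le\eta\ \text{ for regular }u,\qquad\sum_uf_{ui}\le Bg\ \text{ for all }i.\tag{E4}$$

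If (E4) holds on $[T,t)$ and $T\ge4/\eta$, then at time $t$
$$x_u(S_u^c)\le5\eta\ \text{ for regular }u,\qquad\sum_{u\text{ regular}}x_{ui}\le22Bg.\tag{E5}$$
Indeed, the first quantity is at most $(2\eta t+2)/(t/2)$. The second is at most $(2/t)(Nr_0+6Tg+g+2Bgt)$. The state is constant between clicks. By induction over the clicks, it suffices to show that (E5) at a given time implies (E4) at that time.

*Denominators.* A regular user $u$ has an item $i\in S_u$ with $x_{ui}\ge1/(2K)$. Its similarity with each regular $v$ such that $S_v=\{i\}$ is at least $1/(4K)$. Hence
$$\sum_vs_{uv}^\alpha\ge cg.\tag{E6}$$
The bound $x_{ui}\ge1/(2K)$ also gives $z_{uj}\le Cx_{uj}$ and $y_{uj}\le Cx_{uj}^\beta$ for all $j$.

*Sums over users.* By (E5), for $b\in\{\alpha,\beta\}$,
$$\sum_{v\text{ regular},\ i\notin S_v}x_{vi}^b\le CB\eta^{b-1}g.\tag{E7}$$
At most $4g$ users are missing from this sum. Thus $\sum_vz_{vi}^\alpha\le Cg$ and $\sum_vy_{vi}\le Cg$.

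*Similarities.* For regular $u$ and any $v$, Jensen's inequality gives
$$s_{uv}^\alpha\le C\sum_{i\in S_u}z_{vi}^\alpha+C\eta^{\alpha-1}\sum_{i\notin S_u}x_{ui}z_{vi}^\alpha.\tag{E8}$$

*The second bound in (E4).* Sum (E8) over regular $u$, using property 2 and (E5). Since $\alpha\ge2$,
$$\sum_{u\text{ regular}}s_{uv}^\alpha\le Cg\sum_iz_{vi}^\alpha\le Cg .$$
With (E6) and property 1, this yields
$$\sum_uf_{ui}\le\eta^2g+C\sum_vy_{vi}\le C_1g,$$
where $C_1$ depends only on $\alpha,\beta$. We take $B=\max(C_1,1)$.

*The first bound in (E4).* For every item $i$,
$$\sum_vz_{vi}^\alpha(1-y_{vi})\le C\big(\eta^\beta+B\eta^{\alpha-1}+\eta^2\big)g .$$
The first term accounts for regular users with $S_v=\{i\}$. The second accounts for regular users with $i\notin S_v$, by (E7). The third accounts for everyone else.

Multiply (E8) by $y_v(S_u^c)$, which is at most $1-y_{vi}$ for $i\in S_u$. Sum over $v$ and use (E6):
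$$f_u(S_u^c)\le C\big(\eta^\beta+B\eta^{\alpha-1}+\eta^2+\eta^\alpha\big).$$
All four exponents exceed one, so this is at most $\eta$ for small $\eta$.

Hence (E4) and (E5) hold for all $t\ge T$. Every regular user with $S_u=\{i\}$ keeps $x_{ui}\ge1-5\eta\ge1-\delta$ forever. There are at least $(1-\delta)N/M$ such users for each $i$. ∎

## Appendix F: The probability of consensus for many items

We prove Theorem 3. Constants depend on $N,\alpha,\beta$ but not on $M$. Put
$$\lambda=\min(\alpha,\beta),\qquad\theta=\min(1,\alpha/2),\qquad\gamma=\min(\beta-1,1/2).$$
For each click, let $m=\min_vn_v$ just before it, and set $J=\sum_{\text{clicks}}(1+m)^{-\lambda}$. This depends only on the clocks. The number of clicks with a given value of $m$ is dominated by a coupon collector time with $N$ coupons. Since $\lambda>1$, Minkowski's inequality shows that $J$ has finite moments of all orders. We condition on the clocks.

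*Upper bound.* Fix an integer $K$ with $(K-N)\gamma\ge N$, and consider clicks made while at most $K$ distinct items have been clicked in total. Call a user *active* if it has clicked. An active user $v$ has $\|r_v\|_\infty\ge n_v/K$ and $n_v\ge(1+m)/2$. This gives three estimates.

- If $v$ is active and has not clicked $i$, then $y_{vi}\le C(Mn_v)^{-\beta}$.
- If $u,v$ are active and share no item, then $s_{uv}\le C/(M\min(n_u,n_v))$.
- If exactly one of $u,v$ is active, then $s_{uv}\le CM^{-1/2}$.

An inactive user has $y_v=x^\circ$, and can exist only when $m=0$.

Join two users if they have clicked a common item. Call a click *merging* if it joins two components of this graph. Call it *straying* if it is made by an active user on an item that nobody has clicked.

For a merging click by $u$, split the sum (1) into inactive users, active users in the component of $u$, and other active users. The estimates above bound its conditional probability by $CM^{-\theta}(1+m)^{-\lambda}$. For a straying click, splitting into active and inactive users gives $CM^{-\gamma}(1+m)^{-\lambda}$.

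Consensus requires $N-1$ merging clicks. Exceeding $K$ items requires at least $K-N$ straying clicks. A union bound over the positions of these clicks gives
$$P_C\le\mathbb E\big[(CM^{-\theta}J)^{N-1}\big]+\mathbb E\big[(CM^{-\gamma}J)^{K-N}\big]\le CM^{-(N-1)\theta}.$$
Likewise, with probability $1-O(M^{-\gamma})$ no click is merging or straying. In that case each user keeps its own item forever.

*Lower bound.* For a large constant $J_0$, with probability at least $c$ the first $N$ rings belong to distinct users and $J\le J_0$. Let $i$ be the first item clicked.

A user $v$ who has clicked only $i$ has $y_{vi}\ge1/2$, and similarity at least $M^{-1/2}$ with an inactive user. So each of the next $N-1$ clicks is on $i$ with conditional probability at least
$$\frac1N\Big(\frac1M+\frac{M^{-\alpha/2}}2\Big)\ge cM^{-\theta}.$$
After that, as long as all clicks have been on $i$, a click misses $i$ with probability at most $CM^{1-\beta}(1+m)^{-\lambda}$. These bounds sum to at most $CM^{1-\beta}J_0\le1/2$ for large $M$. Hence $P_C\ge cM^{-(N-1)\theta}$. ∎
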